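\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage{algorithm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{The Price of Classification with Disjoint Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how accurately $k$ classes can be distinguished when every class is scored on its own subset of the features and the subsets are disjoint. The scores are arbitrary, and the features are independent given the class. For any subsets and any distributions, we show that the optimal misclassification rate is given, up to a logarithmic factor and a polynomial in $k$, by a formula over cycles of classes. For Gaussian features with common variances, a recalibrated nearest disjoint centroid classifier attains this rate. We then study the price of disjointness, the largest ratio between the Bayes error exponent and the best disjoint error exponent when no single feature dominates. We find that (1) the price is exactly $k/2$ for symmetric problems, which include Gaussian location models, and (2) the price is $k-\Theta(\log k)$ in general, where the second term is governed by transitive subtournaments. In addition, for fixed $k$ we give a polynomial-time algorithm that learns a disjoint classifier with a nearly optimal exponent from high-dimensional Gaussian data, and we extend the price results to features shared by up to $r$ classes.
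\end{abstract}

\section{Introduction}\label{sec:intro}
Many classification methods compute one score for each class and predict the class with the best score. The nearest centroid classifier is a basic example, and its shrunken version \citep{tibshirani2002} is widely used for gene expression data. The high-dimensional theory of such methods is well developed \citep{bickel2004,fan2008,abramovich2019,moryoussef2026}. In that theory, every score may depend on all the selected features.

The nearest disjoint centroid classifier of \citet{fraiman2021} is built differently. It partitions the features into $k$ subsets, one for each class, and compares a sample with the centroid of a class only on the subset of that class. Each class thus comes with its own list of features. Fraiman and Li assume that $k$ disjoint discriminative subsets exist, and they expect this to be typical when there are many more features than classes. Their consistency theorem concerns a within-class sum of squares. It does not control the misclassification rate; for instance, when all variances are equal, every partition has the same optimal population sum of squares. So it remains to be decided which subsets are discriminative, how they should be scored, and how much accuracy is lost by requiring them to be disjoint.

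The closest earlier theory is that of class-specific features \citep{baggenstoss1999,kay2000}. It shows that nothing is lost if the features of each class are sufficient for testing that class against a common reference distribution. Our question is what happens without such sufficiency. Decentralized detection \citep{tsitsiklis1988} and classification from distributed binary decisions \citep{papageorgiou2026} restrict the local messages and allow them to be combined by a general rule. In our problem the messages are arbitrary real numbers, but they can only be compared. This makes nontransitive cycles, as in the paradox of \citet{steinhaus1959}, the main obstruction.

In this paper, we answer the three questions above for conditionally independent features. We first characterize the optimal misclassification rate on given subsets by a non-asymptotic formula. We then optimize over the subsets. If the information is spread over many features, a simple strategy is to give each class a $1/k$ share and let it solve the whole problem on that share. This divides the Bayes error exponent by $k$. We prove that for symmetric problems the factor $k$ can be halved, and no more. For general problems it can always be reduced by a multiple of $\log k$, and no more. To our knowledge, these are the first matching upper and lower bounds on the misclassification rate over all classifiers with disjoint features.

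Section \ref{sec:problem} defines disjoint classifiers and their price. Section \ref{sec:theory} states the two main theorems, and Section \ref{sec:proof} proves them. Section \ref{sec:algorithm} shows how to learn the subsets and the scores from training data. Section \ref{sec:sharing} treats overlapping subsets, and Section \ref{sec:discussion} describes what remains open.

\section{Problem Formulation}\label{sec:problem}
Let $k\ge2$, let the label $Y$ be uniform on $[k]=\{1,\ldots,k\}$, and let $X=(X_1,\ldots,X_p)$ be the features. We write $P_j$ and $\Ex_j$ for probability and expectation given $Y=j$. We always assume that $X_1,\ldots,X_p$ are independent under each $P_j$. A feature may take values in any measurable space, so it may be a group of dependent measurements. For $I\subset[p]$, let $X(I)=(X_i)_{i\in I}$, and let $f_j^I$ be its density under $P_j$ with respect to a product measure that does not depend on $j$. The misclassification rate of a classifier $\hat Y$ is
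\[
R(\hat Y)=\frac1k\sum_{j=1}^k P_j(\hat Y\ne j),
\]
and its minimum is the Bayes risk $R_B$. Other fixed positive priors change these rates only by constant factors.

Let $\bI=(I_1,\ldots,I_k)$ be disjoint subsets of $[p]$. They may be empty and need not cover $[p]$. A \emph{disjoint classifier} on $\bI$ has the form
\begin{equation}\label{eq:rule}
\hat Y=\argmin_{1\le j\le k} d_j(X(I_j)),
\end{equation}
where the scores $d_j$ are arbitrary measurable real functions. Ties go to the smaller index, so the pairs $(d_j,j)$ are compared lexicographically. The classifier of \citet{fraiman2021} is the case $d_j(x)=\|x-c_j\|_2^2/|I_j|$, where $c_j$ is the centroid of class $j$ on $I_j$. Let $R(\bI)$ be the infimum of $R(\hat Y)$ over all scores, and let
\[
R_D=\min_{\bI}R(\bI).
\]

We measure the information in a set of features by
\[
\psi^I_{jl}(t)=-\log\int (f_l^I)^{1-t}(f_j^I)^t=\sum_{i\in I}\psi^{\{i\}}_{jl}(t),\qquad 0<t<1,\quad j\ne l .
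\]
This function is nonnegative and concave, and $\psi^I_{jl}(t)=\psi^I_{lj}(1-t)$. The first two properties give
\begin{equation}\label{eq:half}
\psi^I_{jl}(t)\le2\psi^I_{jl}(1/2).
\end{equation}
Its value at $1/2$ is the Bhattacharyya distance. Its supremum is the Chernoff information, whose minimum over pairs of classes is the classical exponent of the Bayes risk \citep{chernoff1952,leang1997}.

Some condition is needed to compare $R_D$ with $R_B$. If $k\ge3$ and only one feature is informative, then two classes receive no information, however small $R_B$ is. We call a problem \emph{$h$-diffuse} if $\psi^{\{i\}}_{jl}(1/2)\le h$ for all $i,j,l$. The \emph{price of disjointness} of a family $\mathcal F$ of $k$-class problems is
\begin{equation}\label{eq:price}
\kappa(\mathcal F)=\sup_{h>0}\ \lim_{\varepsilon\downarrow0}\ \sup\left\{\frac{\log R_B}{\log R_D}:\ \text{the problem is in $\mathcal F$, is $h$-diffuse, and has $R_B\le\varepsilon$}\right\}.
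\end{equation}
The number of features is unrestricted here. In other words, $\kappa$ is the smallest constant for which $R_D\le R_B^{1/\kappa-o(1)}$ holds uniformly over $h$-diffuse problems in $\mathcal F$ as $R_B\to0$, for each fixed $h$.

We write $\kappa_k$ for the price of the family of all problems. We write $\kappa_k^{\mathrm{sym}}$ for the price of the \emph{symmetric} problems, those in which $\psi^{[p]}_{jl}(t)=\psi^{[p]}_{jl}(1-t)$ for all $j,l,t$. Location models with symmetric noise are symmetric. For example, if $X_i\sim\mathcal N(\mu_{ij},\sigma_i^2)$ under $P_j$, then $\psi^{\{i\}}_{jl}(t)=t(1-t)(\mu_{ij}-\mu_{il})^2/(2\sigma_i^2)$.

\section{Theoretical Results}\label{sec:theory}
Fix disjoint subsets $\bI$. For $j\ne l$ and $0<\alpha<1$, define
\[
\beta_{jl}(\alpha)=\inf\left\{\Ex_j\,\phi(X(I_l)):\ 0\le\phi\le1,\ \Ex_l\,\phi(X(I_l))\ge1-\alpha\right\}.
\]
This is the smallest probability that class $j$ passes a test on $I_l$ which class $l$ fails with probability at most $\alpha$. A \emph{cycle} is a sequence $j_1,\ldots,j_m$ of $m\ge2$ distinct classes, with indices read modulo $m$. Let
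\[
\rho(\bI)=\max_{\text{cycles}}\ \sup_{\alpha_1,\ldots,\alpha_m\in(0,1)}\ \min_{1\le s\le m}\ \alpha_s\,\beta_{j_sj_{s+1}}(\alpha_{s+1}).
\]
Our first theorem shows that this quantity, which is built from binary tests, determines the best misclassification rate. The constants depend on neither the dimension nor the distributions.

\begin{theorem}\label{thm:cycle}
For every problem and all disjoint subsets $\bI$, with $\rho=\rho(\bI)$,
\[
\frac{\rho}{k}\le R(\bI)\le ek^2\rho\log\frac e\rho ,
\]
where the right side is $0$ if $\rho=0$.

Suppose further that $X_i\sim\mathcal N(\mu_{ij},1)$ under $P_j$ and that the subsets are nonempty. Let $c_l=\Ex_lX(I_l)$, let $\nu_{jl}$ be a unit vector in the direction of $\Ex_jX(I_l)-c_l$ (any unit vector if this is zero), and let $\|x\|_{(l)}=\max_{j\ne l}|\langle\nu_{jl},x\rangle|$. Then there are nondecreasing functions $g_1,\ldots,g_k$ such that
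\[
\hat Y=\argmin_{1\le l\le k} g_l\left(\|X(I_l)-c_l\|_{(l)}\right)
\]
satisfies $R(\hat Y)\le2ek^2\rho\log(e/\rho)$.
\end{theorem}

Thus nearest disjoint centroids are nearly optimal in the Gaussian location model after two changes. Distances are measured only in the directions of the other classes, and division by the dimension is replaced by the calibration $g_l$, which the proof constructs explicitly.

Theorem \ref{thm:cycle} also identifies the discriminative subsets. They are those for which the classes can be ordered so that each subset separates its own class from all later classes.

\begin{corollary}\label{cor:order}
Let $\varepsilon_{jl}=\int\min(f_j^{I_l},f_l^{I_l})$, and let $\omega$ be the minimum, over all linear orders of the classes, of $\max\{\varepsilon_{jl}: l\text{ precedes }j\}$. Then $\omega^2/(4k)\le R(\bI)\le k\omega/2$.
\end{corollary}

\begin{proof}
Take an optimal order. Say that $l$ accepts if $f_l^{I_l}>f_j^{I_l}$ at $X(I_l)$ for every later $j$. Let $d_l$ be the position of $l$ in the order if $l$ accepts, and $k+1$ otherwise. An error requires that the true class does not accept or that an earlier class does. The union bound gives $kR(\hat Y)\le\sum_{l\text{ precedes }j}\varepsilon_{jl}\le\binom k2\omega$.

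For the lower bound, assume $\omega>0$ and draw an arc $j\to l$ when $\varepsilon_{jl}\ge\omega$. This graph has a directed cycle, since otherwise a topological order would contradict the definition of $\omega$. As $\beta_{jl}(\alpha)\ge\varepsilon_{jl}-\alpha$, taking all $\alpha_s=\omega/2$ on this cycle gives $\rho(\bI)\ge\omega^2/4$.
\end{proof}

In particular, it is not enough that every two classes $j,l$ are well separated by $I_j\cup I_l$. Take $k=p=3$ and $I_l=\{l\}$, and let $X_l$ have unit-variance Gaussian noise and mean $\mu\mathbf 1_{\{Y=l+1\}}$, with labels modulo $3$. Every pair is well separated for large $\mu$, but $\omega=1$ and $R(\bI)\ge1/12$.

Our second theorem concerns the best choice of subsets. A tournament is an orientation of a complete graph, and it is transitive if it has no directed cycle. Let $v(k)$ be the largest integer such that every tournament on $k$ vertices contains a transitive subtournament on $v(k)$ vertices. It is known that $\log_2k\le v(k)\le2\log_2k+1$ \citep{stearns1959,erdos1964}.

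\begin{theorem}\label{thm:price}
For every $k\ge2$,
\[
\kappa_k^{\mathrm{sym}}=\frac k2\qquad\text{and}\qquad k-\frac{v(k)}2\le\kappa_k\le k-\frac{v(k)}3 .
\]
In particular, $k-\log_2k-\frac12\le\kappa_k\le k-\frac13\log_2k$. For real Gaussian features whose variances do not depend on the class, the price lies between $\lfloor k/2\rfloor$ and $k/2$.
\end{theorem}

The upper bounds confirm the expectation of \citet{fraiman2021} in a quantitative form: for diffuse problems, a small Bayes risk guarantees that good disjoint subsets exist. The lower bounds apply to all subsets and all scores, even when the distributions are known.

\begin{remark}
The price is a worst case. In all four simulation designs of \citet{fraiman2021}, the features in block $j$ have one density $f$ under class $j$ and another density $f_0$ under all other classes. The Bayes classifier minimizes the sum of $\log(f_0/f)(X_i)$ over block $j$, so $R_D=R_B$. The loss observed in their first simulation is therefore not forced by disjointness.
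\end{remark}

\section{Proofs of the Main Theoretical Results}\label{sec:proof}

\subsection{The Cycle Formula}
We begin with a lemma that puts statistics computed on different subsets on a common scale.

\begin{lemma}\label{lem:calibration}
Let $D_l\in[0,\infty]$ be a function of $X(I_l)$, let $H_{jl}:(0,\infty)\to[0,\infty]$ be nonincreasing, and let $A\ge1$ and $0\le E<\infty$. Suppose that for all $j\ne l$ and $a>0$,
\[
P_l(D_l\ge a)\le Ae^{-a},\qquad P_j(D_l<a)\le e^{-H_{jl}(a)},
\]
and that for every cycle and all $a_1,\ldots,a_m>0$,
\begin{equation}\label{eq:nocycle}
\max_s\left[a_s+H_{j_sj_{s+1}}(a_{s+1})\right]\ge E .
\end{equation}
Then there are nondecreasing functions $g_l$ such that the scores $d_l=g_l(D_l)$ give $R(\hat Y)\le eAk(E+1)e^{-E}$.
\end{lemma}

\begin{proof}
We may assume $E>0$. Let $T=\lceil E\rceil$. Form a directed graph on $[k]\times[T]$ with an arc
\[
(j,u)\to(l,u')\qquad\text{whenever } j\ne l \text{ and } u+H_{jl}(u')<E .
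\]
Since $H_{jl}$ is nonincreasing, the set of in-neighbors of $(l,u')$ grows with $u'$.

This graph is acyclic. Otherwise, take a shortest directed cycle. If it contained both $(j,u)$ and $(j,u')$ with $u<u'$, then the predecessor of $(j,u)$ would also have an arc to $(j,u')$, and using that arc would give a shorter directed cycle. So its classes are distinct, which contradicts \eqref{eq:nocycle}.

Define the height of a vertex as the number of arcs in a longest path ending there. Heights are less than $kT$, increase strictly along arcs, and are nondecreasing in the second coordinate. Let $U_l=\lfloor D_l\rfloor+1$. Let $d_l$ be the height of $(l,U_l)$ if $U_l\le T$, and $kT$ otherwise.

Suppose the true class is $j$ and $U_j=u\le T$. An error requires some $l\ne j$ with $U_l\le T$ and no arc from $(j,u)$ to $(l,U_l)$. For a given $l$, let $u'\le T$ be the largest level for which this arc is absent; if there is no such level, $l$ cannot cause an error. Then
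\[
P_j(U_l\le u')=P_j(D_l<u')\le e^{-H_{jl}(u')}\le e^{u-E}.
\]
Also $P_j(U_j=u)\le Ae^{1-u}$, and $U_j$ and $U_l$ are independent. Summing over $u$ and $l$ gives
\[
P_j(\hat Y\ne j)\le Ae^{-T}+(k-1)TAe^{1-E}\le eAk(E+1)e^{-E}.\qedhere
\]
\end{proof}

The lower bound below is a quantile version of the median argument for nontransitive random variables; see \citet{usiskin1964} and \citet{kleinberg2015} for that problem. The upper bound uses class-wise likelihood ratio $p$-values, which were studied for a different purpose by \citet{duembgen2008}.

\begin{proof}[Proof of Theorem \ref{thm:cycle}]
Fix scores, a cycle, and levels $\alpha_s\in(0,1)$. Choose quantiles $q_s$ with
\[
P_{j_s}(d_{j_s}\ge q_s)\ge\alpha_s,\qquad P_{j_s}(d_{j_s}\le q_s)\ge1-\alpha_s .
\]
Let $s$ maximize $(q_s,j_s)$ lexicographically. If $d_{j_s}\ge q_s$ and $d_{j_{s+1}}\le q_{s+1}$, then $\hat Y\ne j_s$. Under $P_{j_s}$ these two events are independent. The first has probability at least $\alpha_s$, and the second has probability at least $\beta_{j_sj_{s+1}}(\alpha_{s+1})$ by the definition of $\beta$. This proves $kR(\bI)\ge\rho$.

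For the upper bound, append an independent uniform random variable to each subset. By the Neyman--Pearson lemma, the randomized likelihood ratio $p$-value $\pi_{jl}$ for testing class $l$ against class $j$ on $I_l$ is uniform under $P_l$ and satisfies $P_j(\pi_{jl}>\alpha)=\beta_{jl}(\alpha)$. Apply Lemma \ref{lem:calibration} with
\[
D_l=\max_{j\ne l}\log\frac1{\pi_{jl}},\qquad H_{jl}(a)=-\log\beta_{jl}(e^{-a}),\qquad A=k,\qquad E=\log\frac1\rho .
\]
Condition \eqref{eq:nocycle} holds by the definition of $\rho$. If $\rho=0$, it holds for every finite $E$, and we let $E\to\infty$. By Fubini's theorem, the appended variables can be fixed at values that do not increase the misclassification rate.

In the Gaussian case we may take $\pi_{jl}=\bar\Phi(\langle\nu_{jl},X(I_l)-c_l\rangle)$, where $\bar\Phi$ is the standard normal upper tail. Then $D_l=-\log\bar\Phi(\|X(I_l)-c_l\|_{(l)})$ satisfies the hypotheses of Lemma \ref{lem:calibration} with the same $H_{jl}$ and $E$, and with $A=2k$.
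\end{proof}

\subsection{The Price of Disjointness}
We need three more lemmas. Fix $h>0$ and an even integer $N\ge4$, and let $G_N=\{1/N,\ldots,(N-1)/N\}$. The first lemma is a form of the tilting bound of \citet{shannon1967} that is uniform over diffuse problems.

\begin{lemma}\label{lem:tilt}
There is a constant $K_0=K_0(h,N)$ such that the following holds, with $\Delta(M)=4M/N+K_0\sqrt M$. If the problem is $h$-diffuse, $a,b\in[0,M]$, and $(1-t)a+tb\ge\psi^I_{jl}(t)$ for all $t\in G_N$, then
\[
\int\min\left(e^af_l^I,\ e^bf_j^I\right)\ge e^{-\Delta(M)} .
\]
\end{lemma}

\begin{proof}
Write $\psi=\psi^I_{jl}$. The function $\gamma(t)=\psi(t)-(1-t)a-tb$ is smooth and concave on $(0,1)$. It is at least $-M$ everywhere and at most $0$ on $G_N$. Let $t$ maximize it on $[1/N,1-1/N]$, and let $\ell$ be its tangent line at $t$. We claim that
\begin{equation}\label{eq:tangent}
\max(\ell(0),\ell(1))\le4M/N .
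\end{equation}
By symmetry, assume $t\le1/2$. If $t=1/N$, then $\ell$ is nonincreasing and lies above $\gamma$, so $-M\le\ell(1)\le\ell(1/N)\le0$. This gives $\ell(0)\le M/(N-1)$. If $t>1/N$, then $\ell$ is constant. The first grid point $t_0\ge t$ can be written as $(1-\lambda)t+\lambda$ with $0\le\lambda\le2/N$. Concavity gives $0\ge\gamma(t_0)\ge(1-\lambda)\gamma(t)-\lambda M$, so $\gamma(t)\le4M/N$. This proves \eqref{eq:tangent}.

Let $Q$ be the product measure with density $e^{\psi(t)}(f_l^I)^{1-t}(f_j^I)^t$, and let $L=\log(f_j^I/f_l^I)$. The integral in the lemma equals
\[
\Ex_Q\exp\min\left(a-tL-\psi(t),\ b+(1-t)L-\psi(t)\right).
\]
Since $\Ex_QL=-\psi'(t)$, the two terms in the minimum have means $-\ell(0)$ and $-\ell(1)$. The minimum is therefore at least $-4M/N-|L-\Ex_QL|$. By Jensen's inequality, the integral is at least $\exp(-4M/N-\sqrt{\mathrm{Var}_QL})$.

It remains to bound the variance. There is a finite $c_N$ such that $x^t\log^2x\le c_N(\sqrt x-1)^2$ for all $x>0$ and $t\in[1/N,1-1/N]$, because the ratio of the two sides is bounded near $x=0,1,\infty$. By \eqref{eq:half}, $\psi^{\{i\}}_{jl}(t)\le2h$. Bounding the variance of each summand of $L$ by its second moment gives
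\[
\mathrm{Var}_QL\le c_Ne^{2h}\sum_{i\in I}\int\left(\sqrt{f_j^{\{i\}}}-\sqrt{f_l^{\{i\}}}\right)^2\le2c_Ne^{2h}\psi(1/2)\le2c_Ne^{2h}M .\qedhere
\]
\end{proof}

Next we express the cycle formula through linear programs. Let $E_N(\bI)$ be the minimum of $\max_s(a_s+b_{s+1})$ over all cycles and all $a_s,b_s\ge0$ that satisfy
\begin{equation}\label{eq:lp}
(1-t)a_s+tb_s\ge\psi^{I_{j_s}}_{j_{s-1}j_s}(t)\qquad\text{for all } s \text{ and all } t\in G_N .
\end{equation}

\begin{lemma}\label{lem:lp}
Suppose the problem is $h$-diffuse, and let $E=E_N(\bI)$. Then
\[
\frac1{4k}e^{-E-2\Delta(E)}\le R(\bI)\le ek^2N(E+1)e^{-E}.
\]
The upper bound is achieved by applying the calibration of Lemma \ref{lem:calibration} to
\begin{equation}\label{eq:stat}
D_l=\max_{j\ne l,\ t\in G_N}\left[t\log\frac{f_j^{I_l}}{f_l^{I_l}}+\psi^{I_l}_{jl}(t)\right]_+,\qquad
H_{jl}(a)=\max_{t\in G_N}\left[\frac{\psi^{I_l}_{jl}(t)-(1-t)a}{t}\right]_+,
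\end{equation}
where $D_l=\infty$ if $f_l^{I_l}=0$.
\end{lemma}

\begin{proof}
We have $\Ex_l(f_j^{I_l}/f_l^{I_l})^t=\Ex_j(f_l^{I_l}/f_j^{I_l})^{1-t}=\exp(-\psi^{I_l}_{jl}(t))$. Markov's inequality for the first expectation and a union bound give $P_l(D_l\ge a)\le kNe^{-a}$. Markov's inequality for the second gives $P_j(D_l<a)\le e^{-H_{jl}(a)}$. For any cycle and any $a_s>0$, the numbers $b_s=H_{j_{s-1}j_s}(a_s)$ satisfy \eqref{eq:lp}. Hence \eqref{eq:nocycle} holds, and Lemma \ref{lem:calibration} gives the upper bound.

For the lower bound, take a cycle and numbers $a_s,b_s$ that attain $E$. They all lie in $[0,E]$. By Lemma \ref{lem:tilt}, every test $\phi$ on $I_{j_s}$ satisfies
\[
e^{a_s}\Ex_{j_s}(1-\phi)+e^{b_s}\Ex_{j_{s-1}}\phi\ge e^{-\Delta(E)} .
\]
With $\alpha_s=\frac12e^{-a_s-\Delta(E)}$, it follows that $\beta_{j_{s-1}j_s}(\alpha_s)\ge\frac12e^{-b_s-\Delta(E)}$. So $\rho(\bI)\ge\frac14e^{-E-2\Delta(E)}$, and Theorem \ref{thm:cycle} applies.
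\end{proof}

The last lemma is the standard rounding of a vertex of an assignment polytope, as in \citet{lenstra1990}.

\begin{lemma}\label{lem:balance}
Let $y_1,\ldots,y_p\in[0,2h]^d$, and let $w_1,\ldots,w_q\ge0$ have sum $1$. There is a partition $J_1,\ldots,J_q$ of $[p]$, with empty parts allowed, such that in every coordinate and for every $u$,
\[
\sum_{i\in J_u}y_i\ge w_u\sum_{i=1}^py_i-2hqd .
\]
\end{lemma}

\begin{proof}
Consider the polytope of $x_{iu}\ge0$ with $\sum_ux_{iu}=1$ for all $i$ and $\sum_ix_{iu}y_i=w_u\sum_iy_i$ for all $u$. It contains the point $x_{iu}=w_u$. A vertex has at most $p+qd$ positive entries, so at most $qd$ indices $i$ are split between several parts. Assign these arbitrarily, and assign the others as the vertex does.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:price}]
\emph{Reduction of the upper bounds.} Consider an $h$-diffuse problem. For each pair, choose $t_{jl}$ to maximize $\psi^{[p]}_{jl}$ over $G_N$, in such a way that $t_{lj}=1-t_{jl}$. Let $C=\min_{j\ne l}\psi^{[p]}_{jl}(t_{jl})$. We have $kR_B\ge\int\min(f_j^{[p]},f_l^{[p]})$ for every pair. Lemma \ref{lem:tilt}, applied to a minimizing pair with $a=b=M=C$, gives
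\begin{equation}\label{eq:bayes}
\log(1/R_B)\le C+\Delta(C)+\log k .
\end{equation}
In particular, $C\to\infty$ as $R_B\to0$. Suppose that for some constant $Z$ we can always find $\bI$ with
\begin{equation}\label{eq:goal}
E_N(\bI)\ge C/Z-4hk^3 .
\end{equation}
Then \eqref{eq:bayes} and Lemma \ref{lem:lp} show that the limit in \eqref{eq:price} is at most $(1+4/N)Z$. Since $N$ is arbitrary, the price is at most $Z$.

Given weights $w_1,\ldots,w_k$, choose $\bI$ by applying Lemma \ref{lem:balance} to the vectors $y_i=(\psi^{\{i\}}_{jl}(t_{jl}))_{j\ne l}$. Every feasible point of \eqref{eq:lp} then satisfies
\begin{equation}\label{eq:weighted}
(1-t_s)a_s+t_sb_s\ge w_{j_s}C-2hk^3,\qquad\text{where } t_s=t_{j_{s-1}j_s}.
\end{equation}

\emph{Upper bound for symmetric problems.} Here we may take all $t_{jl}=1/2$. With $w_l=1/k$, inequality \eqref{eq:weighted} says that $a_s+b_s\ge2C/k-4hk^3$. The numbers $a_s+b_{s+1}$ have the same average as the numbers $a_s+b_s$. Hence \eqref{eq:goal} holds with $Z=k/2$.

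\emph{Upper bound for general problems.} Orient every pair so that $j\to l$ implies $t_{jl}\ge1/2$. Let $S$ be the vertex set of a transitive subtournament with $v=v(k)$ vertices. Let $Z=k-v/3$, and take $w_l=2/(3Z)$ for $l\in S$ and $w_l=1/Z$ for $l\notin S$. These weights sum to $1$. With $V=C/Z-3hk^3$, the right side of \eqref{eq:weighted} equals $2V/3$ if $j_s\in S$ and exceeds $V$ otherwise.

Suppose a feasible point has $a_s+b_{s+1}<V$ for all $s$. Then all $a_s$ and $b_s$ are less than $V$, so the cycle lies in $S$ and
\begin{equation}\label{eq:twothirds}
(1-t_s)a_s+t_sb_s\ge2V/3\qquad\text{for all } s .
\end{equation}
Because $S$ is transitive, the cycle takes at least one step along an arc, where $t_s\ge1/2$, and at least one step against an arc, where $t_s\le1/2$. At a step of the second kind, \eqref{eq:twothirds} and $b_s<V$ imply $a_s>V/3$. Whenever $a_s>V/3$, we have $b_{s+1}<2V/3$, and then \eqref{eq:twothirds} implies $a_{s+1}>2V/3$. Going around the cycle, we find that all $a_s>2V/3$, and hence that all $b_s<V/3$. At a step of the first kind we now have
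\[
(1-t_s)a_s+t_sb_s<(1-t_s)V+t_sV/3\le2V/3,
\]
which contradicts \eqref{eq:twothirds}. So $E_N(\bI)\ge V$, and \eqref{eq:goal} holds.

\emph{Lower bound for symmetric problems.} The comparison between the scores of $j$ and $l$ depends only on $X(I_j\cup I_l)$. Therefore
\begin{equation}\label{eq:pair}
kR(\hat Y)\ge\int\min\left(f_j^{I_j\cup I_l},f_l^{I_j\cup I_l}\right).
\end{equation}
Let every feature under $P_j$ be Gaussian in $\mathbb R^k$, with identity covariance and with the $j$-th standard basis vector as its mean. Then $R_B\le k\bar\Phi(\sqrt{p/2})$. Some pair has $|I_j\cup I_l|\le2p/k$, so $kR_D\ge2\bar\Phi(\sqrt{p/k})$. Letting $p\to\infty$ gives $\kappa_k^{\mathrm{sym}}\ge k/2$.

For real features, take $X_i\sim\mathcal N(j,1)$ under $P_j$. Then $R_B\le2\bar\Phi(\sqrt p/2)$. One of the pairs $\{1,2\},\{3,4\},\ldots$ receives at most $p'=p/\lfloor k/2\rfloor$ features, so $kR_D\ge2\bar\Phi(\sqrt{p'}/2)$. The price is thus at least $\lfloor k/2\rfloor$.

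\emph{Lower bound for general problems.} Take a tournament on $[k]$ with no transitive subtournament on more than $v=v(k)$ vertices, and let $0<\theta<1/k$. Let all features take values in $[k]$, with
\begin{equation}\label{eq:channel}
P_j(X_i=l)=\theta\ \text{ if } j\to l,\qquad P_j(X_i=l)=0\ \text{ if } l\to j,
\end{equation}
and with the remaining probability, which is at least $1-k\theta$, on the value $j$. This problem is $h$-diffuse for an $h$ that depends only on $k$ and $\theta$. If $j\to l$, then the value $j$ never occurs under $P_l$, and under $P_j$ it fails to occur with probability at most $(k\theta)^p$. A union bound over pairs gives
\begin{equation}\label{eq:channelbayes}
R_B\le k(k\theta)^p .
\end{equation}

Fix a disjoint classifier. Let $\lambda=(1-k\theta)^p$, and define the real number $z$ by $kR(\hat Y)=\lambda\theta^z$. We show that $z\le p/(k-v/2)$, and for this we may assume $z>0$. For an arc $j\to l$, keeping only the point $(l,\ldots,l)$ in \eqref{eq:pair} gives $kR(\hat Y)\ge\lambda\theta^{|I_j|+|I_l|}$. Hence
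\begin{equation}\label{eq:pairsize}
|I_j|+|I_l|\ge z\qquad\text{for all } j\ne l .
\end{equation}
Now order the classes by the pairs $(d_l(l,\ldots,l),l)$. Suppose that $j\to l$ and that $l$ precedes $j$. A sample from class $j$ is then misclassified if all features in $I_j$ equal $j$ and all features in $I_l$ equal $l$. This has probability at least $\lambda\theta^{|I_l|}$, so $|I_l|\ge z$. It follows that all arcs within $S=\{l:|I_l|<z\}$ point forward in the order. Thus $S$ is transitive and $|S|\le v$.

If $|S|\ge2$, then \eqref{eq:pairsize} shows that the classes in $S$ have at least $z/2$ features on average, so $p\ge z(k-v/2)$. If $|S|\le1$, then $p\ge z(k-1)\ge z(k-v/2)$ because $v\ge2$. We conclude that
\[
\log\frac1{R_D}\le\frac{p\log(1/\theta)}{k-v/2}+p\log\frac1{1-k\theta}+\log k .
\]
Compare this with \eqref{eq:channelbayes}, let $p\to\infty$, and then let $\theta\to0$. We obtain $\kappa_k\ge k-v/2$.
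\end{proof}

\section{Algorithm}\label{sec:algorithm}
We now show that the optimal exponent of each individual problem can be approached from training data. Assume that $X_i\sim\mathcal N(\mu_{ij},\sigma_{ij}^2)$ under $P_j$, with all means and positive variances unknown, and that we have $n$ independent training samples from each class. A feature is \emph{relevant} if its distribution depends on the class.

Call $\mathcal N(\mu,\sigma^2)$ and $\mathcal N(\mu',\sigma'^2)$ \emph{$\xi$-close} if $|\mu-\mu'|\le\xi\min(\sigma,\sigma')$ and $|\log(\sigma/\sigma')|\le\xi$. Algorithm \ref{alg} discards the features whose fitted distributions are close in this sense. It then maximizes $E_N$ by dynamic programming over rounded sums, a technique that goes back to \citet{horowitz1976}.

\begin{algorithm}[ht]
\begin{enumerate}
\item (Feature selection) Fit a normal distribution to each feature in each class, using the sample mean and the unbiased sample variance. Let $\xi=10\sqrt{\log(4kp/\delta)/n}$. Discard every feature whose $k$ fitted distributions are pairwise $3\xi$-close.
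\item (Partition) Compute $\psi^{\{i\}}_{jl}(t)$, $t\in G_N$, from the fitted distributions of the retained features, and round down to multiples of $1/p$. The \emph{profile} of an assignment $\bI$ is the array, indexed by $(j,l,t)$, of the sums of these rounded values over $i\in I_l$.
\begin{enumerate}
\item Start from the empty assignment. For each retained feature in turn, extend every stored assignment in all $k$ ways, and keep one assignment for each profile.
\item For each final profile, solve the linear programs defining $E_N$, with the profile on the right side of \eqref{eq:lp}. Choose an assignment $\bI$ with the largest value.
\end{enumerate}
\item (Calibration) Output the classifier of Lemma \ref{lem:lp} for $\bI$ and the fitted distributions.
\end{enumerate}
\caption{Learning the subsets and the scores (parameters $N$ and $\delta$)}
\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:learning}
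Fix $k$, $h$, and an even $N\ge12$. There is a constant $K=K(k,h,N)$ with the following property. Suppose the Gaussian problem is $h$-diffuse and has $p_0$ relevant features, and suppose $0<\delta<1/2$ and $n\ge K\log(p/\delta)$. With probability at least $1-\delta$, Algorithm \ref{alg} uses a number of real operations polynomial in $n$ and $p$, selects only relevant features, and outputs a disjoint classifier whose misclassification rate, given the training data, satisfies
\[
\log\frac1{R(\hat Y)}\ge\left(1-\frac{12}N\right)\log\frac1{R_D}-K\left(1+\frac{p_0\log(p/\delta)}n\right).
\]
\end{theorem}

For example, suppose $\log(1/R_D)$ is of order $p_0\to\infty$. Then any fixed fraction below $1$ of the optimal exponent is attained as soon as $n/\log p\to\infty$. This covers the four simulation designs of \citet{fraiman2021} as the block size grows, and there the optimal exponent is the Bayes exponent.

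\begin{proof}
Below, $K'$ denotes constants that depend only on $k,h,N$. Taking $K$ large makes $\xi$ as small as we wish in terms of $N$, and in particular $\xi\le1/10$. We use the Gaussian tail bound and the inequality $P(|\chi^2_m/m-1|>2\sqrt{x/m}+2x/m)\le2e^{-x}$ of \citet{laurent2000}, with $x=\log(4kp/\delta)$. They show that with probability at least $1-\delta$, all $kp$ fitted distributions are $\xi$-close to the true ones. We work on this event.

If consecutive members of a chain of normal distributions are close, with parameters that sum to $\zeta$, then its ends are $\zeta e^\zeta$-close. With $\zeta=2\xi$, this shows that all irrelevant features are discarded. With $\zeta=5\xi$, it shows that the true distributions of a discarded feature are pairwise $9\xi$-close.

Define an auxiliary problem $\tilde P$ as follows. Retained features have their fitted distributions. A discarded feature has, in every class, its true distribution under class $1$. Then $P_j$ and $\tilde P_j$ differ in at most $p_0$ features, and in those they are $9\xi$-close. The Bhattacharyya distance between two normal distributions is
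\[
\frac{(\mu-\mu')^2}{4(\sigma^2+\sigma'^2)}+\frac12\log\cosh\log\frac\sigma{\sigma'} .
\]
Replacing both by $\xi$-close distributions changes the first term from $x$ to at most $e^{2\xi}(2x+\xi^2)$, and increases the second by at most $\xi$. So $\tilde P$ is $(3h+1)$-diffuse. There are consequently at most $((6h+2)p^2+1)^{k^2N}$ profiles, and the graph of Lemma \ref{lem:calibration} has at most $K'p$ vertices. This gives the bound on the running time.

Let $\tilde E$ be the maximum of $E_N$ over all disjoint subsets in the auxiliary problem. Discarded features contribute nothing to $\psi$, and adding features cannot decrease $E_N$. So the maximum is attained by a partition of the retained features. Rounding changes the right sides of \eqref{eq:lp} by at most $1$, and hence changes $E_N$ by at most $2$. Step 2 finds every possible profile, so its output has $E_N(\bI)\ge\tilde E-2$. Lemma \ref{lem:lp} now gives
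\begin{equation}\label{eq:aux}
\log\frac1{\tilde R(\hat Y)}\ge\left(1-\frac1N\right)\tilde E-K',\qquad
\log\frac1{\tilde R_D}\le\left(1+\frac9N\right)\tilde E+K',
\end{equation}
where tildes denote rates in the auxiliary problem.

It remains to change the measure. If $f$ and $g$ are the densities of $\mathcal N(\mu,1+x)$ and $\mathcal N(0,1)$, and $(N-1)|x|\le1/2$, then
\[
\log\int f^Ng^{1-N}=\frac{N(N-1)\mu^2}{2(1-(N-1)x)}-\frac12\log(1-(N-1)x)-\frac{N-1}2\log(1+x)\le K'(\mu^2+x^2).
\]
By an affine change of variable, this logarithm is at most $K'\xi^2$ for any two $9\xi$-close normal densities. Multiplying over features and applying H\"older's inequality, we find that every classifier satisfies
\[
R\le\tilde R^{\,1-1/N}e^{K'p_0\xi^2}\qquad\text{and}\qquad\tilde R\le R^{1-1/N}e^{K'p_0\xi^2}.
\]
Apply the first inequality to $\hat Y$, and take the infimum of the second over disjoint classifiers. Together with \eqref{eq:aux} and $(1-1/N)^3/(1+9/N)\ge1-12/N$, this proves the theorem.
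\end{proof}

\section{Feature Sharing}\label{sec:sharing}
\citet{fraiman2021} suggest overlapping subsets as a direction for further work. We can quantify what is gained. For $1\le r\le k-1$, consider the classifiers \eqref{eq:rule} in which every feature belongs to at most $r$ of the subsets. Define $\kappa_{k,r}$ and $\kappa_{k,r}^{\mathrm{sym}}$ by \eqref{eq:price}, with $R_D$ replaced by the optimal rate of these classifiers.

\begin{theorem}\label{thm:sharing}
There is a constant $K_r$ depending only on $r$ such that
\[
\kappa_{k,r}^{\mathrm{sym}}=\frac{k(k-1)}{r(2k-r-1)}\qquad\text{and}\qquad\frac kr-K_r\log k\le\kappa_{k,r}\le\frac kr+1 .
\]
\end{theorem}

\begin{proof}
Let $\varphi=r(2k-r-1)/(k(k-1))$. This is the fraction of pairs of classes that meet a given $r$-set. It is also the fraction of $r$-sets that meet a given pair.

\emph{Upper bounds.} Let $B=\min_{j\ne l}\psi^{[p]}_{jl}(1/2)$ and $q=\binom kr$. By Lemma \ref{lem:balance}, the features can be partitioned into sets $J_A$, indexed by the $r$-sets $A\subset[k]$, so that $\psi^{J_A}_{jl}(1/2)\ge B'=B/q-2hqk^2$ for all $A$ and $j\ne l$. Let
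\[
F_j^A=f_j^{J_A}+\tau\sum_{l=1}^kf_l^{J_A},\qquad M^A=\sum_{l\notin A}F_l^A,\qquad d_j=\sum_{A\ni j}\log\frac{M^A}{F_j^A}.
\]
The term with $\tau>0$ makes the scores almost surely finite. We choose $\tau$ so small that $\int\sqrt{F_j^AF_l^A}\le2e^{-B'}$ for all $A$ and $j\ne l$. Each feature is used by exactly $r$ scores.

We have $P_j(d_l\le d_j)\le\Ex_j\exp((d_j-d_l)/2)$, and this expectation is a product over $A$. There are three cases.
\begin{enumerate}
\item If $l\in A$, the factor is at most $\Ex_j\sqrt{F_l^A/F_j^A}\le2e^{-B'}$. Here we use $M^A\ge F_j^A$ when $j\notin A$.
\item If $j\in A$ and $l\notin A$, the factor is $\Ex_j\sqrt{M^A/F_j^A}\le\sum_{l'\notin A}\int\sqrt{F_j^AF_{l'}^A}\le2ke^{-B'}$.
\item Otherwise, the factor is $1$.
\end{enumerate}
Hence $R(\hat Y)\le k(2ke^{-B'})^{\varphi q}$, and $\log(1/R(\hat Y))\ge\varphi B-O(1)$ for fixed $k$ and $h$. The quantity $C$ in \eqref{eq:bayes} equals $B$ for symmetric problems, and is at most $2B$ in general by \eqref{eq:half}. Letting $N\to\infty$ as before gives $\kappa_{k,r}^{\mathrm{sym}}\le1/\varphi$ and $\kappa_{k,r}\le2/\varphi\le k/r+1$.

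\emph{Lower bound for symmetric problems.} Inequality \eqref{eq:pair} does not require disjointness. By averaging, some pair has $|I_j\cup I_l|\le\varphi p$. The Gaussian example in $\mathbb R^k$ from the proof of Theorem \ref{thm:price} then gives $\kappa_{k,r}^{\mathrm{sym}}\ge1/\varphi$.

\emph{Lower bound for general problems.} Let $W$ be the tournament on the integers modulo $2r+1$ with arcs from $s$ to $s+1,\ldots,s+r$. We first find a tournament on $[k]$ in which every set of $y=O_r(\log k)$ vertices contains a copy of $W$.

In a set of $y\ge4r$ vertices, take a maximal family of $(2r+1)$-sets no two of which share a pair. The uncovered pairs contain no clique on $2r+1$ vertices. By Tur\'an's theorem there are at most $(1-\frac1{2r})y^2/2$ of them, so the family covers at least $y^2/(8r)$ pairs. In a uniformly random tournament, its members are copies of $W$ independently, each with probability at least $2^{-r(2r+1)}$. So the set contains no copy with probability at most $e^{-c_ry^2}$, where $c_r>0$. For a suitable $y=O_r(\log k)$ we have $k^ye^{-c_ry^2}<1$, and the required tournament exists. We may assume $y<k$, since otherwise the claimed bound is trivial.

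Use the distributions \eqref{eq:channel} for this tournament. Fix a classifier, and write $kR(\hat Y)=\lambda\theta^z$ as before. Suppose that $S=\{l:|I_l|<z\}$ contains a copy $j_1,\ldots,j_{2r+1}$ of $W$. Define points $x^s\in[k]^p$ by $x^s_i=j_{s+u}$, where $u\ge0$ is the largest integer such that $i$ belongs to all of $I_{j_{s+1}},\ldots,I_{j_{s+u}}$. We have $u\le r$, and $u=0$ unless $i\in I_{j_{s+1}}$. Therefore
\[
P_{j_s}(X=x^s)\ge\lambda\theta^{|I_{j_{s+1}}|}>kR(\hat Y),
\]
and $x^s$ must be classified as $j_s$. The points $x^s$ and $x^{s+1}$ agree on $I_{j_{s+1}}$, so
\[
\left(d_{j_s}(x^s(I_{j_s})),\,j_s\right)<\left(d_{j_{s+1}}(x^{s+1}(I_{j_{s+1}})),\,j_{s+1}\right)\qquad\text{for all } s .
\]
This is impossible around a cycle. Hence $|S|<y$, and $rp\ge\sum_l|I_l|\ge(k-y)z$. Using \eqref{eq:channelbayes}, and letting $p\to\infty$ and then $\theta\to0$, we obtain $\kappa_{k,r}\ge(k-y)/r$.
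\end{proof}

\section{Discussion}\label{sec:discussion}
We have shown that the accuracy of classification with disjoint features is governed by cycles of binary tests. When the information is spread over many independent features, good disjoint subsets exist whenever the Bayes risk is small. In the worst case they divide the error exponent by $k/2$ for symmetric problems and by $k-\Theta(\log k)$ for general ones. For Gaussian features, nearly optimal subsets and scores can be learned in high dimension.

Two questions about the price remain open. We have not determined the coefficient of $\log k$ in $\kappa_k$. Also, our general lower bound uses discrete features. For real Gaussian features with class-dependent variances, Theorem \ref{thm:price} only places the price between $\lfloor k/2\rfloor$ and $k-v(k)/3$.

Our assumptions suggest two further directions. Algorithm \ref{alg} is a theoretical procedure, since the degree of its running time grows with $k$ and $N$, and a practical method for maximizing $E_N$ would be useful. Finally, Theorem \ref{thm:cycle} allows any dependence within a subset but none between subsets. Dependence between subsets can cancel when scores are compared, so that setting needs a different formula.

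\end{document}
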